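# A two-thirds limit on worst-case identifiability for planar and generic sensor arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generic uniqueness results allow almost as many sources as sensors, but they exclude some source positions. A guarantee for all positions depends on the Kruskal rank $\kappa$ of the array manifold, which is often assumed to equal the number $M$ of sensors. We study $\kappa$ when each source has two real parameters, such as azimuth and elevation or angle and range. Let arbitrary nonvanishing real-analytic sensor responses be multiplied by generic polynomial patterns of degree $M$ or more. We prove that $\kappa\le\lfloor 2M/3\rfloor+1$ on every open field of view, and that $\kappa\ge\lceil 2M/3\rceil$ on a sufficiently small field of view around a prescribed point. On the latter, $3R-1$ sensors are necessary and sufficient to distinguish all noiseless scenes with at most $R$ sources. For planar arrays of isotropic sensors in the far field, we obtain $\kappa\le\lfloor(2M+1)/3\rfloor$ for every geometry, with no genericity assumption. Centro-symmetry lowers this bound to $2\lfloor M/4\rfloor+1$. A uniform circular array with a radius of at most one twentieth of a wavelength has $\kappa=\lceil M/2\rceil$ on the upper hemisphere.**

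***Index Terms*—array processing, identifiability, Kruskal rank, ambiguity, centro-symmetry, near-field, Hilbert scheme.**

## I. Introduction

A basic question in array processing is how many sources $M$ sensors can identify. Sørensen, Domanov and De Lathauwer [20] studied it through coupled Canonical Polyadic Decompositions (CPDs). Building on [8], they showed that L-shaped, frame-shaped and triangular arrays identify $M-3$ sources with linearly independent signals and generic directions. They also gave deterministic conditions, for these arrays and for centro-symmetric ones, that can be tested once the directions are known. This leaves open how many sources an array can identify *wherever they are located*, and which geometries do best.

The answer is governed by the largest $\kappa$ such that any $\kappa$ steering vectors are linearly independent. The classical theory assumes $\kappa=M$ [22], which holds for a Uniform Linear Array (ULA) that measures one angle. Dependent steering vectors have been studied for various arrays in [11], [15], [21], and for linear arrays in [17], [19]. In the plane, $O(R\log R)$ lattice sensors suffice for all scenes with $R$ sources [7]. A planar array always has $\kappa<M$ for $M\ge2$, because sources can be placed so that two sensors give proportional outputs. We are not aware of an earlier result showing that every planar geometry loses a fixed fraction of $M$.

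In topology, maps with $\kappa\ge k$ are called $k$-regular. For real-valued maps of the plane, Cohen and Handel [4] proved that $M\ge 2k-\alpha(k)$, where $\alpha(k)$ counts the ones in the binary expansion of $k$. Complex-valued maps are treated in [2], [3]. On the plane, however, no bound beyond $M\ge k$ can hold for all complex-valued maps, since
$$
(x,y)\mapsto[1,\ z,\ \dots,\ z^{M-1}]^T,\qquad z=x+\mathrm iy, \tag{1}
$$
has $\kappa=M$.

We show that (1) is exceptional. For generic sensor patterns, the local value of $\kappa$ is $\lceil 2M/3\rceil$, except for certain multiples $M$ of three, where it may be larger by one. The nominal array is arbitrary, so three-dimensional and near-field arrays are included. The lower bound adapts the limit argument of [3]. The main contribution is the upper bound. It rests on an obstruction that appears when sources merge, together with a method for separating them again.

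We then consider ideal planar arrays in the far field. Here a two-thirds upper bound holds without exception. Centro-symmetric arrays are limited to about one half, and a small Uniform Circular Array (UCA) reaches that limit to within one.

Section II relates identifiability to the Kruskal rank. Section III contains the main theorem, and Section IV treats planar, centro-symmetric and circular arrays. Section V concludes. The longer proofs are in the appendices.

*Notation:* Boldface lower and upper case letters stand for vectors and matrices, and $\mathrm i=\sqrt{-1}$. The space of complex polynomials in $\mathbf u=(x,y)$ of degree at most $D$ is $\mathcal P_D$. "Generic" and "almost every" refer to Lebesgue measure. Cohomology has coefficients modulo two, and $w(E)$ is the total Stiefel–Whitney class of a real vector bundle $E$ [14].

## II. Array model and Kruskal rank

### A. Data model

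Let $\Omega\subset\mathbb R^2$ be open and let $\mathbf a=[a_1,\dots,a_M]^T:\Omega\to\mathbb C^M$ be real-analytic. A *scene* consists of distinct source positions $\mathbf u_1,\dots,\mathbf u_R$ and nonzero signals $\mathbf s_r\in\mathbb C^K$, taken without order. Its noiseless data matrix is
$$
\mathbf X=\sum_{r=1}^R\mathbf a(\mathbf u_r)\mathbf s_r^T=\mathbf A\mathbf S^T. \tag{2}
$$

For far-field sources in the open upper hemisphere, $\mathbf u$ holds the first two coordinates of the unit bearing vector. For near-field sources and a linear array, as in [20, Section IV-C], it holds the angle and the range. With isotropic sensors, the $a_m$ are real-analytic and have no zeros in either case.

### B. Identifiability of all scenes

A *field of view* is a nonempty open set $U\subset\Omega$ that is known to contain the sources. The *Kruskal rank* $\kappa(\mathbf a,U)$ is the largest $k$ such that the steering vectors at any $k$ distinct points of $U$ are linearly independent. The following facts are standard [6], [22].

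**Lemma II.1.** *Let $\kappa=\kappa(\mathbf a,U)$.*

*(a) Let $K\ge R$. Every scene with $R$ sources and $\operatorname{rank}(\mathbf S)=R$ is determined by its data, among scenes with at most $R$ sources, if and only if $R<\kappa$.*

*(b) Let $K\ge1$. All scenes with at most $R$ sources have distinct data if and only if $2R\le\kappa$.*

*Proof:* (a) If $R<\kappa$, the range of $\mathbf X$ has dimension $R$ and contains no further steering vector. This fixes $\mathbf A$ and then $\mathbf S$. If $R\ge\kappa$, there are $R+1$ positions such that $\mathbf a(\mathbf u_1)$ is a combination of $\mathbf a(\mathbf u_2),\dots,\mathbf a(\mathbf u_{R+1})$. Substitution in (2) gives a second scene.

(b) Two scenes with equal data give a dependence among at most $2R$ steering vectors. Conversely, such a dependence can be split into two scenes. ∎

## III. Identifiability conditions for generic sensor patterns

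*1) Main result:* Give sensor $m$ a direction-dependent complex gain, or *pattern*, $g_m\in\mathcal P_D$. The array manifold becomes
$$
\mathbf a_{\mathbf g}=[g_1a_1,\ \dots,\ g_Ma_M]^T .
$$
The patterns may be arbitrarily close to $1$, and they are known to the receiver.

**Theorem III.1.** *Let $a_1,\dots,a_M$ be real-analytic and nowhere zero on $\Omega$. Fix $D\ge M$ and $\mathbf v\in\Omega$. For almost every $\mathbf g\in\mathcal P_D^M$,*
$$
\kappa(\mathbf a_{\mathbf g},U)\le\lfloor 2M/3\rfloor+1\quad\text{for every field of view }U, \tag{3}
$$
*and*
$$
\kappa(\mathbf a_{\mathbf g},U)\ge\lceil 2M/3\rceil\quad\text{for all sufficiently small neighborhoods }U\text{ of }\mathbf v. \tag{4}
$$
*If $M=3h$ and $\binom{3h}{h}$ is odd, the right-hand side of (3) can be replaced by $2h$.*

The bounds coincide unless $M=3h$ with $\binom{3h}{h}$ even. Lemma II.1 turns them into source counts, and in its case (b) the remaining gap disappears.

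**Corollary III.2.** *In the setting of Theorem III.1, the following hold for almost every $\mathbf g$.*

*(a) If $3R<2M$, all scenes with $R$ sources and linearly independent signals are identifiable on a sufficiently small field of view around $\mathbf v$. If $3R>2M$, this fails on every field of view.*

*(b) If $M\ge3R-1$, all scenes with at most $R$ sources have distinct data on a sufficiently small field of view around $\mathbf v$. If $M<3R-1$, this fails on every field of view.*

*2) Definition of clusters:* We need to describe sources that have merged. A *cluster of length $k$ at $\mathbf v$* is an ideal $\mathcal I\subset\mathbb R[x,y]$ of codimension $k$ that contains all polynomials vanishing to sufficiently high order at $\mathbf v$. Clusters are the real points of the punctual Hilbert scheme. Put
$$
Q(\mathcal I)=\mathbb C\otimes(\mathbb R[x,y]/\mathcal I).
$$
Each $a_m$ has a class in $Q(\mathcal I)$, namely that of its Taylor polynomial of high order at $\mathbf v$.

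Clusters $\mathcal I_1,\dots,\mathcal I_t$ at distinct points are *dependent for $\mathbf a$* if the classes of $a_1,\dots,a_M$ do not span $Q(\mathcal I_1)\oplus\dots\oplus Q(\mathcal I_t)$. When all lengths are one, this is ordinary dependence of steering vectors. A cluster of length two contributes $\mathbf a(\mathbf v)$ and one directional derivative.

*3) Three properties of clusters:* The first is a version of the limit principle in [3, Lemma 3.2].

**Proposition III.3.** *If no cluster of length $k$ at $\mathbf v$ is dependent for $\mathbf a$, then $\kappa(\mathbf a,U)\ge k$ for some neighborhood $U$ of $\mathbf v$.*

*Proof:* See Appendix A. ∎

The second is the obstruction. It applies to every array manifold, including (1).

**Proposition III.4.** *Let $\mathbf v_1,\dots,\mathbf v_t\in\Omega$ be distinct. Let $h_1,\dots,h_t\ge0$ be integers such that every $\binom{3h_l}{h_l}$ is odd and*
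$$
M<\sum_{l=1}^t(3h_l+1). \tag{5}
$$
*Then every real-analytic $\mathbf a$ has dependent clusters of lengths $2h_l+1$ at the points $\mathbf v_l$.*

*Proof:* See Appendix B. ∎

The third says that, for generic patterns, a dependence survives when the merged sources are separated.

**Proposition III.5.** *Let $\mathbf a$ and $D$ be as in Theorem III.1. Fix distinct points $\mathbf v_1,\dots,\mathbf v_t\in\Omega$ and positive lengths with sum $k\le M$. For almost every $\mathbf g$, if $\mathbf a_{\mathbf g}$ has dependent clusters of these lengths at these points, then*

*(a) $2M\le3k-3$;*

*(b) $\kappa(\mathbf a_{\mathbf g},U)<k$ for every field of view $U$ that contains $\mathbf v_1,\dots,\mathbf v_t$.*

*Proof:* See Appendix C. ∎

*4) Proof of Theorem III.1:* For $k=\lceil2M/3\rceil$ we have $3k-3<2M$. By Proposition III.5(a), for almost every $\mathbf g$ no cluster of length $k$ at $\mathbf v$ is dependent. Proposition III.3 gives (4).

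For (3), put $k=\lfloor2M/3\rfloor+2$. We may assume $k\le M$, since otherwise there is nothing to prove. Let
$$
h=M-k+1=\lceil M/3\rceil-1 .
$$
Checking the three residues of $M$ modulo $3$ shows that $k\ge2h+2$.

By Kummer's theorem, $\binom{3n}{n}$ is odd exactly when adding $n$ and $2n$ in binary causes no carry. This means that $n$ has no two adjacent binary ones. Write $h=h_1+h_2$, where $h_1$ takes the binary digits of $h$ in even positions and $h_2$ takes those in odd positions. Append $k-2h-2$ further values $h_l=0$. All the binomial coefficients are odd, and
$$
\sum_l(2h_l+1)=k,\qquad\sum_l(3h_l+1)=k+h=M+1 .
$$

Choose distinct points $\mathbf v_l$ in an open disc $U\subset\Omega$. Propositions III.4 and III.5(b) give $\kappa(\mathbf a_{\mathbf g},U)<k$ for almost every $\mathbf g$. Applying this to a countable base of discs proves (3). If $M=3h$ and $\binom{3h}{h}$ is odd, use a single cluster of length $2h+1$ instead. ∎

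## IV. Case studies: planar arrays of isotropic sensors

We now drop the patterns and the genericity assumption. For distinct sensor positions $\mathbf p_m$, measured in units of $\lambda/2\pi$ with $\lambda$ the wavelength, the far-field response is
$$
a_m(\mathbf u)=e^{\mathrm i\mathbf p_m^T\mathbf u}. \tag{6}
$$
Planar arrays have $\mathbf p_m,\mathbf u\in\mathbb R^2$. Taking $\mathbf p_m,\mathbf u\in\mathbb R^N$ gives $N$-dimensional harmonic retrieval, with $\kappa$ defined as before. Translating the field of view scales the rows of $\mathbf A$, and translating the array scales its columns. Neither operation changes $\kappa$.

### A. Arbitrary and centro-symmetric arrays

In [20], symmetry of the sensor positions is used to establish uniqueness. Imposing the symmetry on the sources instead produces ambiguities for any array.

**Theorem IV.1.** *Consider (6) on a nonempty open set $U\subset\mathbb R^N$, and let $\kappa=\kappa(\mathbf a,U)$. Then*
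$$
M\ge\kappa+(N-1)\lfloor\kappa/2\rfloor. \tag{7}
$$
*If the array is centro-symmetric, then also $\lfloor M/2\rfloor\ge N\lfloor\kappa/2\rfloor$. For $N=2$ these bounds read*
$$
\kappa\le\left\lfloor\frac{2M+1}{3}\right\rfloor\qquad\text{and}\qquad\kappa\le2\left\lfloor\frac M4\right\rfloor+1, \tag{8}
$$
*respectively.*

*Proof:* Assume $\mathbf 0\in U$ and put $h=\lfloor\kappa/2\rfloor$. Fix radii $0<\rho_1<\dots<\rho_h$ inside a ball about $\mathbf 0$ contained in $U$. For unit vectors $\boldsymbol\xi_j$, place sources at $\pm\rho_j\boldsymbol\xi_j$, and also at $\mathbf 0$ if $\kappa$ is odd. These $\kappa$ points are always distinct.

Since $\mathbf a(-\mathbf u)$ is the conjugate of $\mathbf a(\mathbf u)$, the real vectors
$$
\operatorname{Re}\mathbf a(\rho_j\boldsymbol\xi_j),\quad\operatorname{Im}\mathbf a(\rho_j\boldsymbol\xi_j),\qquad j=1,\dots,h,
$$
together with $\mathbf a(\mathbf 0)$ for odd $\kappa$, are linearly independent. The real parts are even in $\boldsymbol\xi_j$ and the imaginary parts are odd. Over $(\mathbb{RP}^{N-1})^h$ these vectors therefore span a rank-$\kappa$ subbundle of the trivial bundle $\mathbb R^M$. It is the sum of a trivial bundle and the $h$ tautological line bundles.

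Let $z_j$ be the first Stiefel–Whitney classes of these line bundles. The orthogonal complement has rank $M-\kappa$ and total class $\prod_j(1+z_j)^{-1}$. Its component of degree $(N-1)h$ is $\prod_jz_j^{N-1}\ne0$. Hence $M-\kappa\ge(N-1)h$.

For a centro-symmetric array, put its center at the origin. The imaginary parts then take opposite values at opposite sensors, so they lie in a fixed space of dimension $\lfloor M/2\rfloor$. The same argument, applied to them alone, gives $\lfloor M/2\rfloor-h\ge(N-1)h$. ∎

The radii in this proof are arbitrary, so the ambiguous sources need not be close together. By Lemma II.1, a planar array can guarantee at most $2(M-1)/3$ sources with linearly independent signals. Beyond that number, any sufficient uniqueness condition, including those based on coupled CPD, must fail for some directions. With arbitrary signals, $N$-dimensional harmonic retrieval of all scenes with at most $R$ sources requires $M\ge(N+1)R$.

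A centro-symmetric array manifold is unitarily equivalent to a real one. Thus [4] already implies the second bound in (8) up to a logarithmic term. That argument does not apply to the first bound.

### B. Arrays composed of linear arrays

The piecewise linear arrays of [20] lie far below (8), for an elementary reason. Suppose the sensors lie on $n$ lines $\boldsymbol\nu_j^T\mathbf p=t_j$. The nonzero function
$$
\mathbf p\mapsto\prod_{j=1}^n\sin\bigl(\varepsilon(\boldsymbol\nu_j^T\mathbf p-t_j)\bigr)
$$
vanishes at every sensor. It is a combination of at most $2^n$ plane waves whose parameters tend to $\mathbf 0$ with $\varepsilon$. Hence $\kappa<2^n$.

Two parallel lines can be handled by one factor of the form $\cos(\varepsilon(\boldsymbol\nu^T\mathbf p-t))-c$, which has three terms. L-shaped, triangular and frame-shaped arrays therefore have $\kappa\le3$, $7$ and $8$, respectively, however many sensors they contain.

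### C. Uniform circular arrays

For the UCA the Kruskal rank can grow linearly with $M$.

**Theorem IV.2.** *Consider a UCA of $M\ge3$ isotropic sensors with radius $d$. On every field of view $U$ we have $\kappa\le\lceil M/2\rceil$. Equality holds if $U$ lies in an open disc of radius $\lambda/(6\pi d)$. In particular, it holds on the whole upper hemisphere if $d\le\lambda/20$.*

*Proof:* See Appendix D. ∎

Under this restriction, a UCA with $M\equiv2\pmod4$ has the largest Kruskal rank of all centro-symmetric planar arrays with $M$ isotropic sensors. If $4$ divides $M$, it is within one of the largest.

For the eight-sensor UCA, coupled CPD certifies three sources in generic position [20]. Theorem IV.2 shows that every three sources with linearly independent signals are identifiable when $d\le\lambda/20$. It also shows that no radius gives this guarantee for four sources.

## V. Conclusion

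With two real parameters per source and generic sensor patterns, the local Kruskal rank is $2M/3$ to within one. Planar far-field arrays of isotropic sensors obey a two-thirds upper bound for every geometry. Centro-symmetry reduces the fraction to one half, which small UCAs attain.

Three questions remain. We have not decided between $2h$ and $2h+1$ in Theorem III.1 when $M=3h$ and $\binom{3h}{h}$ is even. We have not estimated the size of the neighborhood in (4), or the sensitivity to noise on it. Finally, we have not shown that planar arrays of exactly isotropic sensors reach two thirds. Their best Kruskal rank lies between $\lceil M/2\rceil$ and $\lfloor(2M+1)/3\rfloor$.

## Appendix A: Proof of Proposition III.3

Translate and rescale so that $\mathbf v=\mathbf 0$ and the Taylor coefficients of each $a_m$ are absolutely summable. Suppose there are sets $Z_\nu\subset[-\varepsilon_\nu,\varepsilon_\nu]^2$, with $\varepsilon_\nu\to0$, each consisting of $k$ points $(x_r,y_r)$ with dependent steering vectors. Let $V_\nu$ be the $k$-dimensional real space of moment arrays
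$$
\mu_{ij}=\sum_{r=1}^kc_rx_r^iy_r^j,\qquad i,j\ge0,\quad \mathbf c\in\mathbb R^k .
$$

The polynomials $\prod_r(x-x_r)$ and $\prod_r(y-y_r)$ give recurrences of order $k$ in $i$ and in $j$. The moduli of their nonleading coefficients sum to at most $\eta_\nu=(1+\varepsilon_\nu)^k-1$, which tends to zero. Once $\eta_\nu\le1$, induction bounds every moment outside the box $0\le i,j<k$ by $\eta_\nu$ times the largest modulus inside it.

Restriction to the box is therefore injective on $V_\nu$. Along a subsequence, the restrictions converge to a $k$-dimensional space $V$. Extend its elements by zero outside the box. The corresponding full arrays then converge uniformly, so $V$ inherits invariance under the shifts $i\mapsto i+1$ and $j\mapsto j+1$.

View $V$ as a space of functionals on $\mathbb R[x,y]$. Its annihilator $\mathcal I$ is an ideal of codimension $k$ that contains $x^k$ and $y^k$. It is thus a cluster at $\mathbf 0$.

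The dependence on $Z_\nu$ gives an element of $\mathbb C\otimes V_\nu$ that annihilates the Taylor series of every $a_m$. Normalize it on the box and pass to a further subsequence. The limit is a nonzero functional on $Q(\mathcal I)$. By absolute summability it still annihilates every $a_m$. So $\mathcal I$ is dependent, which is a contradiction. ∎

## Appendix B: Proof of Proposition III.4

We realize clusters as zeros of a commutator on a closed manifold. A related description of complex flag Hilbert schemes is used in [12].

*1) A tower of projective bundles:* We construct closed manifolds $T_j$. Each carries a real rank-$j$ bundle $E_j$ with endomorphisms $\Phi,\Psi$ and a section $e$, such that
$$
\pi:\mathbb R\oplus E_j\oplus E_j\to E_j,\qquad(c,\xi,\zeta)\mapsto ce+\Phi\xi+\Psi\zeta \tag{9}
$$
is onto. Start with a point $T_1$ and put $E_1=\Lambda_1=\mathbb R$, $\Phi=\Psi=0$ and $e=1$.

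The kernel $G_j$ of (9) has rank $j+1$. Let $T_{j+1}\to T_j$ be the bundle of hyperplanes $H\subset G_j$. Suppressing pullbacks, define
$$
E_{j+1}=(\mathbb R\oplus E_j\oplus E_j)/H,\qquad\Lambda_{j+1}=G_j/H .
$$
Then $\pi$ induces a surjection $E_{j+1}\to E_j$ whose kernel is the line bundle $\Lambda_{j+1}$. On $E_{j+1}$ put
$$
e=[1,0,0],\qquad\Phi\xi=[0,\pi\xi,0],\qquad\Psi\xi=[0,0,\pi\xi].
$$
The new map (9) is onto. The surjection $E_{j+1}\to E_j$ respects $e$, $\Phi$ and $\Psi$, and both endomorphisms vanish on $\Lambda_{j+1}$.

Thus $\dim T_k=\binom k2$. With $E_0=0$, the subbundles $F_i=\ker(E_k\to E_{i-1})$ have quotients $F_i/F_{i+1}=\Lambda_i$. Both $\Phi$ and $\Psi$ map $F_i$ into $F_{i+1}$. Hence $\Phi\Psi-\Psi\Phi$ is a section of the bundle of endomorphisms that map each $F_i$ into $F_{i+2}$. This bundle is isomorphic to $\bigoplus_{j\ge i+2}\operatorname{Hom}(\Lambda_i,\Lambda_j)$. Writing $z_i=w_1(\Lambda_i)$, its top Stiefel–Whitney class is
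$$
\beta=\prod_{j\ge i+2}(z_i+z_j),\qquad\deg\beta=\dim T_k-(k-1).
$$

At a zero of the commutator, $\Phi$ and $\Psi$ are commuting nilpotent maps. Iterating (9) shows that $f\mapsto f(\Phi,\Psi)e$ maps $\mathbb R[x,y]$ onto the fiber of $E_k$. Its kernel is a cluster of length $k$ at $\mathbf 0$.

*2) A characteristic number:* By (9), $w(G_j)=w(E_j)=\prod_{i\le j}(1+z_i)$. The projective bundle formula says that the cohomology of $T_{j+1}$ is generated over that of $T_j$ by $z=z_{j+1}$, subject to
$$
p(z):=z\prod_{i\le j}(z+z_i)=0 .
$$
Integration over the fiber sends a polynomial $f(z)$ to the coefficient of $z^j$ in its remainder modulo $p$. Equivalently, it gives the coefficient of $z^{-1}$ in the expansion of $f/p$ in descending powers of $z$. In particular,
$$
z^n\prod_{i\le j-1}(z+z_i)\ \longmapsto\ [z^{-1}]\frac{z^n}{z(z+z_j)}=\begin{cases}z_j^{\,n-1},&n\ge1,\\0,&n=0.\end{cases} \tag{10}
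$$

Let $n_1,\dots,n_k\ge0$ have sum $k-1$. Apply (10) from the top of the tower downwards. We find that $\beta z_1^{n_1}\cdots z_k^{n_k}$ evaluates to $1$ on $T_k$ exactly when
$$
\sum_{i=j}^k(n_i-1)\ge0\qquad\text{for }j=2,\dots,k. \tag{11}
$$
The integers $n_i-1$ sum to $-1$. By the cycle lemma [9], the $k$ cyclic shifts of $(n_1,\dots,n_k)$ are distinct, and exactly one of them satisfies (11).

Now take $k=2h+1$. The class $w(E_k\oplus E_k)^{-1}=\prod_i(1+z_i^2)^{-1}$ is the sum of all monomials with even exponents. There are $\binom{3h}{h}$ such monomials of degree $2h$, and they form a set invariant under cyclic shifts. Therefore
$$
\bigl\langle\beta\,w(E_k\oplus E_k)^{-1},[T_k]\bigr\rangle=\frac1{2h+1}\binom{3h}{h}\pmod2. \tag{12}
$$

*3) Existence of dependent clusters:* Put $k_l=2h_l+1$, $k=\sum_lk_l$ and $h=\sum_lh_l$. On $T=\prod_lT_{k_l}$ let $E=\bigoplus_lE_{k_l}$, and let $\beta$ now denote the product of the classes $\beta$ of the factors. Let $\gamma$ be the component of degree $2h$ of $w(E\oplus E)^{-1}$. The value of $\beta\gamma$ on $T$ is the product of the numbers (12). Hence $\beta\gamma\ne0$.

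For each $m$ and $l$, take the Taylor series of $a_m(\mathbf v_l+\mathbf u)$ and replace $x^iy^j$ by $\Phi^i\Psi^je$ in the $l$th factor. Only finitely many terms are nonzero. This gives $M$ continuous sections of $\mathbb C\otimes E$. Let $O_1\subset T$ be the open set where they span the fiber. Let $O_2$ be the open set where at least one commutator is nonzero.

Over $O_1$, the real bundle $E\oplus E$ has a complement of rank $2(M-k)$ in a trivial bundle. By (5) this rank is less than $2h$, so $\gamma$ vanishes on $O_1$. The class $\beta$ vanishes on $O_2$, because its bundle has a nowhere zero section there.

If $O_1\cup O_2=T$, the relative cup product would give $\beta\gamma=0$. Some point of $T$ therefore lies in neither set. Its clusters, translated to $\mathbf v_1,\dots,\mathbf v_t$, are dependent. ∎

## Appendix C: Proof of Proposition III.5

We use the cell decomposition of Ellingsrud and Strømme [10], in coordinates like those of Conca and Valla [5]. Two extra parameters will split a cluster into real points.

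Let $\ell=(\ell_0\ge\ell_1\ge\cdots)$ be a partition of $k$ with $s$ nonzero parts, padded by zeros. Let $\mathcal N_\ell$ be the real vector space of families $n=(n_{ij})_{0\le i\le j}$ in $\mathbb R[x]$ such that
$$
\deg n_{ij}<\ell_j-\ell_{j+1}, \tag{13a}
$$
$$
n_{ij}(0)=0\quad\text{if }\ell_i=\ell_j. \tag{13b}
$$
Condition (13a) leaves $\sum_j(j+1)(\ell_j-\ell_{j+1})=k$ coefficients, and (13b) removes $s$ of them. So $\dim\mathcal N_\ell\le k-1$.

For real $\varepsilon,\delta$, put $P_j=\prod_{c=0}^{\ell_j-1}(x-c\delta)$ and $q_0=1$. Define
$$
q_{j+1}=(y-j\varepsilon)q_j+\sum_{i\le j}n_{ij}\frac{P_i}{P_j}q_i,\qquad f_j=P_jq_j. \tag{14}
$$
The polynomial $q_j$ is monic of degree $j$ in $y$, so the $q_j$ form a basis of $\mathbb R[x,y]$ over $\mathbb R[x]$. Multiplying (14) by $P_j$ gives
$$
\frac{P_j}{P_{j+1}}f_{j+1}=(y-j\varepsilon)f_j+\sum_{i\le j}n_{ij}f_i. \tag{15}
$$

The $\mathbb R[x]$-span of the $f_j$ is therefore an ideal, which we call $\mathcal I(n,\varepsilon,\delta)$. Its quotient has the $k$-element basis $x^cq_j$, $0\le c<\ell_j$, whose first element is $1$. In this basis, multiplication by $x$ and by $y$ is given by commuting matrices $\boldsymbol\Phi,\boldsymbol\Psi$. Their entries are polynomials in $(n,\varepsilon,\delta)$.

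**Lemma C.1.** *(a) As $\ell$ and $n\in\mathcal N_\ell$ vary, the ideals $\mathcal I(n,0,0)$ are exactly the clusters of length $k$ at $\mathbf 0$.*

*(b) Fix $\varepsilon\ne0$ and a bounded subset of $\mathcal N_\ell$. For all sufficiently small $\delta\ne0$ and all $n$ in that subset, $\mathcal I(n,\varepsilon,\delta)$ is the vanishing ideal of $k$ distinct real points within distance $k|\varepsilon|$ of $\mathbf 0$.*

*Proof:* (a) Let $\mathcal I$ be a cluster at $\mathbf 0$. The coefficients of $y^j$ in its elements of $y$-degree at most $j$ form an ideal of $\mathbb R[x]$. This ideal contains a power of $x$, so it equals $(x^{\ell_j})$ for some $\ell_j$. The $\ell_j$ are nonincreasing. Choose $f_j\in\mathcal I$ with leading term $x^{\ell_j}y^j$ as a polynomial in $y$. The $f_j$ form an $\mathbb R[x]$-basis of $\mathcal I$, and $\sum_j\ell_j=k$.

Cancellation of leading terms gives
$$
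x^{\ell_j-\ell_{j+1}}f_{j+1}-yf_j=\sum_{i\le j}n_{ij}f_i .
$$
For $j=0,1,\dots$ in turn, subtract multiples of $f_0,\dots,f_j$ from $f_{j+1}$ to obtain (13a). Comparison with (15) shows that $\mathcal I=\mathcal I(n,0,0)$.

It remains to see that, given (13a), the ideal $\mathcal I(n,0,0)$ is a cluster at $\mathbf 0$ exactly when (13b) holds. Its complex zeros are the points $(0,y)$ with $q_s(0,y)=0$. For a maximal block $b,\dots,j$ of equal nonzero parts, (14) gives
$$
q_{j+1}(0,y)=\Bigl(y^{j+1-b}+\sum_{i=b}^jn_{ij}(0)y^{i-b}\Bigr)q_b(0,y).
$$
Thus the origin is the only zero exactly when (13b) holds.

(b) For $0\le c<\ell_0$, let $m_c$ be the number of $j$ with $\ell_j>c$. At $x=c\delta$, the polynomial $P_j$ vanishes for $j<m_c$, and $P_i/P_j$ vanishes for $i<m_c\le j$. By (14), $q_j(c\delta,y)$ is then a multiple of $q_{m_c}(c\delta,y)$ for all $j\ge m_c$. Every root $y$ of the latter gives a zero $(c\delta,y)$ of the ideal.

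As $\delta\to0$, condition (13b) gives
$$
q_{m_c}(c\delta,y)\to\prod_{j<m_c}(y-j\varepsilon),
$$
uniformly for bounded $n$. For small $\delta$, this real monic polynomial has $m_c$ simple real roots near the numbers $j\varepsilon$. We obtain $\sum_cm_c=k$ distinct points. Their vanishing ideal contains $\mathcal I(n,\varepsilon,\delta)$ and has the same codimension, so the two are equal. ∎

*Proof of Proposition III.5:* Choose a partition of each length. There are finitely many choices, so it suffices to treat one. Let $\mathcal N$ be the product of the spaces $\mathcal N_\ell$. Then $\dim\mathcal N\le k-1$.

For $n\in\mathcal N$ and $\mathbf c=(\mathbf c_1,\dots,\mathbf c_t)\in\mathbb C^k\setminus\{\mathbf 0\}$, define $\mathbf F\in\mathbb C^M$ by
$$
F_m(\mathbf g,n,\mathbf c,\varepsilon,\delta)=\sum_{l=1}^t\mathbf c_l^T\,\tau_{ml}(\boldsymbol\Phi_l,\boldsymbol\Psi_l)\,\mathbf e_1 .
$$
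Here $\tau_{ml}$ is the Taylor series of $(g_ma_m)(\mathbf v_l+\mathbf u)$, and $\mathbf e_1$ is the first unit vector. At $\varepsilon=\delta=0$ the matrices are nilpotent, so the series terminate. By Lemma C.1(a), the zeros of $\mathbf F$ then describe the dependent clusters.

Keep $\varepsilon=\delta=0$. Polynomials map onto $\bigoplus_lQ(\mathcal I_l)$ by the Chinese remainder theorem. Degree $k-1$ is enough, because the images of $\mathcal P_0\subset\mathcal P_1\subset\cdots$ grow strictly until they fill this $k$-dimensional algebra. Each $a_m$ is invertible in the algebra, since $a_m(\mathbf v_l)\ne0$. Hence $F_m$ is a nonzero complex-linear function of $g_m$, and $\mathbf F$ is a submersion in $\mathbf g$.

By the parametric transversality theorem [13, Chapter 2], for almost every $\mathbf g$ the real derivative of
$$
(n,\mathbf c)\mapsto\mathbf F(\mathbf g,n,\mathbf c,0,0)
$$
is onto $\mathbb C^M$ at every zero. Fix such a $\mathbf g$ and a zero $(n^0,\mathbf c^0)$. The kernel of the derivative contains the real plane $\mathbb C\mathbf c^0$. Therefore $2M\le(k-1)+2k-2$, which is (a).

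For (b), note that commuting nilpotent matrices are simultaneously strictly triangularizable. Their operator norms can thus be made as small as desired by a choice of norm. The series defining $\mathbf F$ consequently converge, and $\mathbf F$ is analytic, near $(n^0,\mathbf c^0,0,0)$. The implicit function theorem gives a zero $(n,\mathbf c)$ near $(n^0,\mathbf c^0)$ for every sufficiently small $(\varepsilon,\delta)$.

Choose first $\varepsilon\ne0$ and then $\delta\ne0$ small. By Lemma C.1(b), the ideals, translated to the $\mathbf v_l$, now define $k$ distinct points of $U$. The nonzero functional $\mathbf c$ is a nontrivial combination of the evaluations at these points. The equation $\mathbf F=\mathbf 0$ says that their steering vectors are dependent. ∎

## Appendix D: Proof of Theorem IV.2

*1) Upper bound:* Translate $U$ so that it contains $\mathbf 0$. Take a mirror axis of the array that passes between two adjacent sensors. For $\mathbf u$ along this axis, mirrored sensors have equal responses. These steering vectors span at most $\lceil M/2\rceil$ dimensions.

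*2) Phase modes:* For the lower bound, translate and rescale so that the sensors lie on the unit circle, at angles $\gamma_m=2\pi m/M$, and the sources satisfy $|\mathbf u|<1/3$. Put $k=\lceil M/2\rceil$ and $L=k-1$. In polar coordinates $(r,\theta)$, the phase modes [18] are
$$
\psi_n=\frac1M\sum_me^{\mathrm in\gamma_m}a_m=\sum_{l\equiv n\ (\mathrm{mod}\ M)}\mathrm i^lJ_l(r)e^{\mathrm il\theta}, \tag{16}
$$
where $J_l$ is the Bessel function. Let $\mathcal V$ be the complex span of the $\psi_n$ with $|n|\le L$. Its dimension is $2L+1$.

**Lemma D.1.** *Let $0<\rho\le1/3$ and $\psi\in\mathcal V$. If $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ each have at least $2L+1$ zeros on the circle $r=\rho$, then $\psi=0$.*

*Proof:* For $|l|>L$, interpolate $e^{\mathrm il\theta}$ at $2L+1$ distinct nodes by $\sum_{|n|\le L}b_{nl}e^{\mathrm in\theta}$. By Cramer's rule, $b_{nl}$ is a Schur polynomial in the nodes $e^{\mathrm i\theta}$, up to a factor of modulus one. Schur polynomials have nonnegative coefficients, so $|b_{nl}|$ is at most the value at $(1,\dots,1)$. The product formula for this value [16, Section I.3] gives
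$$
|b_{nl}|\le\prod_{\substack{|j|\le L\\j\ne n}}\left|\frac{l-j}{n-j}\right|\le\frac1{\omega_n}\frac{(|l|+L)!}{(|l|-L)!},\qquad\omega_n=(L+n)!\,(L-n)! .
$$
If a smooth function $f$ vanishes at the nodes, its Fourier coefficients satisfy $\hat f_n=-\sum_{|l|>L}b_{nl}\hat f_l$.

Let $\sigma_l$ be the Euclidean norm of the pair of $l$th Fourier coefficients of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ on $r=\rho$. Then $2\sigma_l^2=|\hat\psi_l|^2+|\hat\psi_{-l}|^2$. The bound on $b_{nl}$ does not depend on the nodes, so the triangle inequality gives
$$
S:=\max_{0\le n\le L}\omega_n\sigma_n\le2\sum_{l>L}\frac{(l+L)!}{(l-L)!}\sigma_l. \tag{17}
$$

By (16), for each $l>L$ either $\sigma_l=0$, or $\sigma_l=\sigma_nJ_l(\rho)/J_n(\rho)$ for some $0\le n\le L$. The alternating series for $J_l$ gives
$$
(1-\rho^2/4)\frac{(\rho/2)^l}{l!}\le J_l(\rho)\le\frac{(\rho/2)^l}{l!}.
$$
The $l$th summand in (17) is therefore at most
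$$
\frac S{1-\rho^2/4}\cdot\frac{(\rho/2)^{l-n}}{(l-L)!\,(L-n)!}\prod_{j=n+1}^l\Bigl(1+\frac Lj\Bigr).
$$

The factors with $j>L$ are at most $2$. The factors with $1\le j\le L$ decrease and have product $\binom{2L}L\le4^L$, so the last $L-n$ of them have product at most $4^{L-n}$. As $2\rho\le1$, the summand is at most $S\rho^{l-L}/\bigl((1-\rho^2/4)(l-L)!\bigr)$. Thus
$$
S\le\frac{2(e^\rho-1)}{1-\rho^2/4}\,S\le0.82\,S .
$$
It follows that $S=0$. Since $J_n(\rho)\ne0$, equation (16) gives $\psi=0$. ∎

*3) Conjugate functions:* We use the argument principle for pseudo-analytic functions [1]. The real and imaginary parts of the elements of $\mathcal V$ solve $\Delta f+f=0$. So does $J=J_0(|\mathbf u|)$, which is positive on the unit disc.

For such a real solution $f$, the quotient $v=f/J$ satisfies $\operatorname{div}(J^2\nabla v)=0$. There is therefore a unique real-analytic $\tilde v$ on the unit disc with
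$$
\tilde v_x=-J^2v_y,\qquad\tilde v_y=J^2v_x,\qquad\tilde v(\mathbf 0)=0 .
$$
For real $t$, put $W[f,t]=v+\mathrm i(\tilde v+t)$. This is real-linear in $(f,t)$.

Suppose that $W=W[f,t]$ is not identically zero and vanishes at $\mathbf u_0$. The lowest-order Taylor term of $J(\mathbf u_0)^2\operatorname{Re}W+\mathrm i\operatorname{Im}W$ at $\mathbf u_0$ satisfies the Cauchy–Riemann equations. It is therefore a nonzero multiple of $(z-z_0)^j$ for some $j\ge1$. Every zero of $W$ is thus isolated and has positive index.

If $W$ has $k$ zeros inside a circle and none on it, its winding number is at least $k$. Its real part, and hence $f$, then has at least $2k$ zeros on the circle.

*4) Lower bound:* Fix distinct $\mathbf u_1,\dots,\mathbf u_k$ in the disc $|\mathbf u|<1/3$. For $(\psi,t_1,t_2)\in\mathcal V\times\mathbb R^2$, put $W_1=W[\operatorname{Re}\psi,t_1]$ and $W_2=W[\operatorname{Im}\psi,t_2]$. Consider the real-linear map
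$$
(\psi,t_1,t_2)\mapsto\bigl(W_1(\mathbf u_r),W_2(\mathbf u_r)\bigr)_{r=1}^k\in\mathbb C^{2k}. \tag{18}
$$
Its domain and target both have real dimension $4k$.

Take an element of the kernel. Choose $\rho$ with $\max_r|\mathbf u_r|<\rho<1/3$ such that each $W_i$ is either identically zero or has no zero on the circle of radius $\rho$. Then $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ each have at least $2k$ zeros on that circle. Lemma D.1 gives $\psi=0$, and then $t_1=t_2=0$.

So (18) is bijective. Since $\psi=J(\operatorname{Re}W_1+\mathrm i\operatorname{Re}W_2)$, the values $\psi(\mathbf u_1),\dots,\psi(\mathbf u_k)$ can be prescribed freely. Every $\psi\in\mathcal V$ is a combination of the $a_m$, so $[\mathbf a(\mathbf u_1)\ \cdots\ \mathbf a(\mathbf u_k)]$ has rank $k$. ∎
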